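# Loss of Regularity of Optimal Controls under Gradient Constraints on Polyhedra with Reentrant Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the Poisson equation in three dimensions with an $L^r$ control cost, $r>3$, a pointwise bound on the gradient of the state, and no control bounds. For domains without edges, Wollner obtained fractional Sobolev regularity which places the optimal control in $L^p$ for all $p<3(r-1)/2$. He left the case of edges open.

We show that his result does not extend to polyhedra, and that no integrability exponent above $r$ is valid for all of them. For every $r>3$ and $p>r$ there is a nonempty open set of Lipschitz polyhedra with six faces on which the optimal control for a linear desired state is not in $L^p$. The gradient bound is nowhere attained in these examples. For $r=9$ and for all sufficiently large $r$, the polyhedra can be chosen to satisfy the angle conditions in Wollner's theory.

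**Key words.** optimal control, gradient constraints, polyhedral domains, vertex singularities, counterexample

**AMS subject classifications.** 49N60, 49K20, 35J25

## 1. Introduction

On a domain with a reentrant edge, a bound on the gradient of the state has an effect even when it is not attained, because it forces the leading edge singularity to vanish. This article shows how much regularity of the optimal control can be lost through this implicit condition.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron, $u^d\in L^2(\Omega)$, $r>3$ and $\alpha,\psi>0$. We consider

$$
\begin{gathered}
\min_{(q,u)\in L^r(\Omega)\times H^1_0(\Omega)} J(q,u)=\frac12\|u-u^d\|_{L^2}^2+\frac\alpha r\|q\|_{L^r}^r\\
\text{subject to}\quad -\Delta u=q,\qquad |\nabla u|^2\le\psi\ \text{ a.e. in }\Omega .
\end{gathered}\tag{1.1}
$$

The feasible controls form a closed convex set containing $0$, so there is a unique solution $(\bar q,\bar u)$. A prime on an integrability exponent denotes its conjugate.

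Optimality conditions on smooth domains are due to Casas and Fernández [1]. Ortner and Wollner [10] used them to prove fractional differentiability of $\bar q$ when the Dirichlet problem is $W^{2,t}$-regular for some $t$ above the dimension. Wollner [11] treated nonsmooth domains by restricting the controls to the range $I$ of $\Delta$ on $W^{2,t}\cap H_0^1$. His optimality system applies to polyhedra whose dihedral angles lie in

$$
(0,\tfrac34\pi)\cup(\pi,\tfrac32\pi),\tag{1.2}
$$

see the proof of [11, Corollary 2.4] and [11, Theorem 3.3]. For domains with vertices but no edges, [11, Corollary 4.5] gives

$$
\bar q\in W^{\gamma,m}(\Omega),\qquad \gamma=\frac{1-3/t-\varepsilon}{r-1},\quad m=t'(r-1),\tag{1.3}
$$

for suitable $t>3$ and all small $\varepsilon>0$. Since $3/m-\gamma=(2+\varepsilon)/(r-1)$, this implies $\bar q\in L^p$ for all $p<3(r-1)/2$, a bound larger than $r$. The case of edges, where the annihilator of $I$ can have infinite dimension, is left open in [11, Remark 4.1]. Later work includes error estimates on nonsmooth polygonal domains [12] and a formulation with a different control cost [5]. We know of no answer to the regularity question.

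We answer it negatively. Given $p>r$, we construct polyhedra, depending on $p$, on which $\bar q\notin L^p$ for $u^d(x)=x_3$. The property persists under small changes of the vertices and of $u^d$. Condition (1.2) can be met if $r=9$ or if $r$ is sufficiently large.

The construction starts from a mirror symmetric vertex which carries an odd harmonic function of degree $2-3/r$. By symmetry, this function has bounded gradient along the two reentrant edges in the mirror plane. Once the symmetry is broken it acquires a weak edge singularity, and the control has to remove it from the state. We show that the cheapest way of doing so is almost as singular as $L^r$ permits.

Our tools are Kondrat'ev's weighted estimates [8], see also [3, 6], Hadamard's variation of the domain, and Courant's nodal argument. With the gradient bound inactive, (1.1) is a nonlinear relative of the hinged plate problem. The role of dual singular functions for that problem at planar reentrant corners was analyzed by Nazarov and Sweers [9]; for conical points see also [2].

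Section 2 states the theorem and constructs the domains. Section 3 provides estimates for states with bounded gradient. Section 4 derives the optimality condition and examines the symmetric problem. Section 5 proves the loss of regularity.

## 2. The Example

For $\mathbf a=(a_1,a_2,b_+,b_-)\in(\mathbb R^3)^4$, let $\Omega(\mathbf a)$ be the interior of the union of the tetrahedra $\operatorname{conv}\{0,a_1,a_2,b_\pm\}$. These will always lie on opposite sides of their common face.

**Theorem 2.1.** *Let $r>3$ and $\alpha,\psi>0$. There exist $\mathbf a_0$, such that $\Omega_0=\Omega(\mathbf a_0)$ is symmetric in the plane $x_3=0$, and a smooth hypersurface $\Sigma\subset\mathbb R^{12}$ through $\mathbf a_0$, with the following properties.*

*(i) For $\mathbf a$ near $\mathbf a_0$, $\Omega(\mathbf a)$ is a Lipschitz polyhedron with six faces and two reentrant edges. If $r=9$ or $r$ is sufficiently large, all its dihedral angles lie in the set (1.2).*

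*(ii) On $\Omega_0$, the optimal control for $u^d=x_3$ is Hölder continuous.*

*(iii) For every $p>r$ there is $\delta>0$ such that, whenever*
$$
|\mathbf a-\mathbf a_0|<\delta,\qquad \mathbf a\notin\Sigma,\qquad \|u^d-x_3\|_{L^2(\Omega(\mathbf a))}<\delta,
$$
*the solution of (1.1) on $\Omega(\mathbf a)$ satisfies $|\nabla\bar u|^2\le\psi/4$ and $\bar q\notin L^p(\Omega(\mathbf a))$.*

The proof is completed in Section 5. We begin with notation for a Lipschitz polyhedral cone $K$ with apex $0$. Put $R=|x|$ and $G=K\cap S^2$. Let $w_j$ be orthonormal Dirichlet eigenfunctions of the spherical Laplacian $-\Delta_S$ on $G$, with eigenvalues $\nu_j(\nu_j+1)$, where $0<\nu_1<\nu_2\le\cdots$. We call the $\nu_j$ the *exponents* of $K$. The functions $W_j=R^{\nu_j}w_j$ are harmonic. Exponents decrease when the cone grows, and a wedge of opening $\omega$ has the exponents $j\pi/\omega+k$ with integers $j\ge1$, $k\ge0$.

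Near a corner of $G$ with angle $\omega$ we use geodesic polar coordinates $(\rho,\theta)$, $0<\theta<\omega$. A local $H^1$ solution of the eigenvalue equation which vanishes on the two sides is a series of terms $f_n(\rho)\sin(n\pi\theta/\omega)$. Each $f_n$ is either zero or asymptotic to a nonzero multiple of $\rho^{n\pi/\omega}$. We call the term $n=1$ the *leading term*.

Throughout,
$$
\nu_*=2-3/r\in(1,2),\qquad \Lambda=\nu_*(\nu_*+1).
$$

**Lemma 2.2.** *There is a convex trihedral cone $T$ with dihedral angles $A,B,B\in(\pi/2,\pi)$ such that*
$$
\nu_1(T)=\nu_*<1+\frac{\pi}{2A}.\tag{2.1}
$$
*If $r=9$ or $r$ is sufficiently large, one can take $A,B<3\pi/4$.*

*Proof.* Choose $m$ with $\max\{1,2\nu_*-2\}<m<\nu_*$ and set $A=\pi/m$. This gives the inequality in (2.1). For $|\vartheta|<\pi/2$ let
$$
T_\vartheta=\{|\arg(x_1+ix_2)|<A/2,\ \ x_3>-x_1\tan\vartheta\}.
$$
Its angles are $A,B,B$ with $\cos B=-\sin(A/2)\sin\vartheta$. As $\vartheta$ increases, $\nu_1(T_\vartheta)$ decreases continuously from $\infty$ to $m$, so it takes the value $\nu_*$. For this $\vartheta$ the cone lies in a wedge of opening $B$, whence $\pi/B\le\nu_*<2$.

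Let $\vartheta_0$ be the parameter for which $B=3\pi/4$. For the last assertion it suffices to choose $m>4/3$ as above with $\nu_1(T_{\vartheta_0})<\nu_*$.

Let $r=9$, so that $\Lambda=40/9$ and $2\nu_*-2=4/3$. If $A=B=3\pi/4$, the inner unit normals satisfy $n_i\cdot n_j=1/\sqrt2$ for $i\ne j$. The unit vector $e$ in the direction of their sum satisfies
$$1-(n_i\cdot e)^2=(2-\sqrt2)/3<(4/9)^2.$$
Thus the cone contains the spherical cap $\{x\cdot e>4/9\}$. The Rayleigh quotient of $(x\cdot e-c)^+$ on $S^2$ is $(2+c)/(1-c)$, which for $c=4/9$ equals $22/5<40/9$. By continuity, any $m$ slightly larger than $4/3$ will do.

For large $r$ take $m=2-4/r$. Then $\cos\vartheta_0=O(r^{-1/2})$, so the part of the spherical lune removed by the third face lies within distance $O(r^{-1/2})$ of a pole. The first eigenfunction $h$ of the lune vanishes to order $m$ there. With a cutoff $\chi$ on this scale,
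$$
\int|\nabla(\chi h)|^2-m(m+1)\int\chi^2h^2=\int h^2|\nabla\chi|^2=O(r^{-m}).
$$
Hence $\nu_1(T_{\vartheta_0})\le m+o(1/r)<m+1/r=\nu_*$. □

Rotate $T$ into $\{x_3>0\}$ so that a face adjacent to the edge of angle $A$ lies in $\{x_3=0\}$. Denote the inner unit normals by $n_0=(0,0,1)$, $n_1$ and $n_2$, where faces $0$ and $1$ meet at the angle $A$. Their scalar products are positive. Define the tetrahedron
$$
P=\{x\in T:\ (n_0+\varepsilon(n_1+n_2))\cdot x<L\}.
$$
All three dihedral angles along its fourth face are acute. We fix $\varepsilon>0$ so small that the angle with face $0$ is less than $3\pi/8$, and $L$ so large that the fourth face misses the ball $B_5$ about the origin.

Let $a_j\neq0$ be the vertex of $P$ common to faces $0$ and $j$, let $b_+$ be the vertex with $x_3>0$, and let $b_-$ be its mirror image. This defines $\mathbf a_0$, up to a dilation made at the end of the proof.

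The centroid of the triangle $0a_1a_2$ lies strictly on the inner side of all six faces of $\Omega_0$. So $\Omega_0$ is star-shaped with respect to a ball, and hence Lipschitz. The edges $0a_1$ and $0a_2$ have angles $2A$ and $2B$, the edges $0b_\pm$ have angle $B$, and the other five angles are less than $3\pi/4$. This proves Theorem 2.1(i).

From now on $\mathbf a$ lies in a small neighborhood of $\mathbf a_0$, and $K(\mathbf a)$ is the cone which agrees with $\Omega(\mathbf a)$ in $B_4$. We write $G(\mathbf a)$ for its section, $G_0=G(\mathbf a_0)$ and $H=T\cap S^2$. "Even" and "odd" refer to $x_3$.

**Lemma 2.3.** *The exponents of $K(\mathbf a)$ are continuous in $\mathbf a$, and at $\mathbf a_0$ they satisfy $\nu_1<\nu_2=\nu_*<\nu_3$. The eigenfunction $w:=w_2(\mathbf a_0)$ is odd, belongs to $H^2\cap W^{1,\infty}(G_0)$, and can be taken positive in $H$. For all $\mathbf a$ near $\mathbf a_0$, $\nabla w_1$ is unbounded.*

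*Proof.* The odd extension $w$ of the first eigenfunction of $H$ is a sign changing eigenfunction of $G_0$ with exponent $\nu_*$. It has the stated regularity because the angles of $H$ are less than $\pi$. The cone $K(\mathbf a_0)$ lies in a wedge of opening $2A\in(\pi,2\pi)$, whose third exponent is $1+\pi/(2A)$. By (2.1), $\nu_3>\nu_*$, and so $\nu_2=\nu_*$.

Map $K(\mathbf a_0)$ onto $K(\mathbf a)$ linearly on each of its two trihedral halves, and project to the sphere. The transformed eigenvalue problem on $H^1_0(G_0)$ has coefficients which depend smoothly on $\mathbf a$ in $L^\infty$. Hence the eigenvalues are continuous and the simple eigenpairs are smooth in $\mathbf a$, see [7, Chapter VII].

Finally, $w_1$ has one sign, so its leading term at a reentrant corner is nonzero. □

We choose the sign of $w_2(\mathbf a)$ by continuity.

**Lemma 2.4.** *There is a smooth hypersurface $\Sigma$ through $\mathbf a_0$ such that $\nabla w_2(\mathbf a)$ is unbounded for all $\mathbf a\notin\Sigma$ near $\mathbf a_0$.*

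*Proof.* Use polar coordinates at the corner $p_1=a_1/|a_1|$, whose angle we call $\omega(\mathbf a)$. Fix a small $\rho_0$ and a nonzero function $0\le\xi\in C_c^\infty(0,\rho_0)$, and put
$$
c(\mathbf a)=\int_{G(\mathbf a)}\xi(\rho)\sin\bigl(\pi\theta/\omega(\mathbf a)\bigr)\,w_2(\mathbf a)\,dS .
$$
This function is smooth, and $c(\mathbf a_0)=0$ by parity. If $c(\mathbf a)\ne0$, the leading term of $w_2$ at $p_1$ is nonzero and $\nabla w_2$ is unbounded. We may therefore take $\Sigma=\{c=0\}$ once we know that $dc(\mathbf a_0)\neq0$. Suppose that $dc(\mathbf a_0)=0$, and put $\lambda=\pi/(2A)$.

*Step 1: A dual singular function.* Near $p_1$, the equation $(\Delta_S+\Lambda)\zeta=0$ has a separated solution asymptotic to $\rho^{-\lambda}\sin\lambda\theta$. Cut it off and correct it by an even function in $H_0^1(G_0)$. This is possible since $\Lambda$ has no even eigenfunction. We obtain an even solution $\zeta$ in $G_0$ which vanishes on the sides, is of class $H^1$ away from $p_1$, and satisfies
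$$
\zeta=(1+o(1))\rho^{-\lambda}\sin\lambda\theta>0\quad\text{near }p_1 .
$$

*Step 2: Variation of the cone.* Let $S_j$, $j=1,2$, be the open side of $H$ with normal $n_j$. Rotate the two planes meeting along $0a_j$ together by an angle $s$ about an axis $e\in\{x_3=0\}$, and keep the other two planes fixed. For $j=1$ we take $e=p_1$. For $j=2$ the axis is arbitrary in that plane. The resulting cones are $K(\mathbf a(s))$ for a smooth curve $\mathbf a(s)$.

There are smooth diffeomorphisms $\Phi_s$ of $S^2$, with $\Phi_0=\mathrm{id}$, which map $G_0$ onto $G(\mathbf a(s))$ and act on $\{\rho<\rho_0\}$ as a rotation about $p_1$, possibly the identity. Indeed, near each boundary point the one or two planes involved can be moved by linear maps, and the corresponding velocity fields on $S^2$ can be patched by a partition of unity. Put
$$
V=\partial_s\Phi_s|_{s=0},\qquad \dot w=\partial_s\bigl(w_2(\mathbf a(s))\circ\Phi_s\bigr)|_{s=0},\qquad w'=\dot w-V\cdot\nabla w\in H^1(G_0).
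$$
The cones for $s$ and $-s$ are mirror images, so the eigenvalue has derivative zero. Thus $(\Delta_S+\Lambda)w'=0$ in $G_0$, and $w'=-(V\cdot n)\partial_nw$ on the sides.

Near $p_1$, the function $\dot w$ also solves the homogeneous equation and vanishes on the sides. Its leading term is zero because $dc(\mathbf a_0)=0$. Consequently $|w'|+\rho|\nabla w'|=O(\rho^{2\lambda})$ there.

Apply Green's formula to $w'$ and $\zeta$ after removing small discs about the corners. The arc at $p_1$ contributes $O(\rho^\lambda)$. At the other corners $|\zeta|+\rho|\nabla\zeta|=O(\rho^{1/2})$ and $w'\in H^1$, so the contributions vanish along a sequence of radii. The remaining boundary integrand is even, and we obtain
$$
\int_{S_j}\bigl(x\cdot(n_j\times e)\bigr)\,\partial_nw\,\partial_n\zeta=0.\tag{2.2}
$$

*Step 3: Sign changes.* By Hopf's lemma, $\partial_nw$ has no zero on $S_1\cup S_2$. By unique continuation, $\partial_n\zeta$ vanishes on no subarc. Both arcs have length less than $\pi$.

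For $j=1$ the linear factor in (2.2) vanishes at $p_1$ and has one sign on $S_1$. So $\partial_n\zeta$ takes both signs on $S_1$.

For $j=2$ the vectors $n_2\times e$ span $n_2^\perp$, because $n_2\cdot n_0\ne0$. Thus (2.2) holds with every linear factor. It follows that $\partial_n\zeta$ changes sign at least twice on $S_2$, since otherwise a linear function could match its signs.

Hence there are four consecutive points on $S_1\cup S_2$ at which $\partial_n\zeta$ has alternating signs. Each borders a nodal domain of $\zeta$ in $H$. By the Jordan curve theorem, at least three of these domains are distinct. Since $\zeta>0$ near $p_1$, at most one has $p_1$ in its closure.

Restrict $\zeta$ to each of two others, extend by zero, and reflect evenly. This gives two even functions in $H^1_0(G_0)$ which live on disjoint sets and have Rayleigh quotient $\Lambda$. Together with the odd function $w$ they span a three-dimensional space on which the Rayleigh quotient is $\Lambda$. Therefore $\nu_3\le\nu_*$, contrary to Lemma 2.3. □

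## 3. States with Bounded Gradient

All feasible states belong to the linear space
$$
X(\Omega)=\{v\in H_0^1(\Omega)\cap W^{1,\infty}(\Omega):\ \Delta v\in L^r(\Omega)\}.
$$
On a cone $K$ we use the notation
$$
\|v\|_{\beta,m}=\Bigl(\int_{K\cap B_1}|R^{-\beta}v|^m\,\frac{dx}{R^3}\Bigr)^{1/m},\qquad \Pi_jv=\Bigl(\int_Gv(R\,\cdot)\,w_j\,dS\Bigr)w_j .
$$
We write $\|v\|_{\beta,m;2}$ when $B_1$ is replaced by $B_2$. The next lemma is a version of Kondrat'ev's expansion. We give a proof because the dependence on the distance to the exponents is essential.

**Lemma 3.1.** *Let $1\le\beta\le2$. Let $u$ be Lipschitz on $K\cap B_2$ and zero on $\partial K$, with*
$$M=\|u\|_{L^\infty}+\|\Delta u\|_{\beta-2,r;2}<\infty.$$
*Then $c_j=\lim_{R\to0}R^{-\nu_j}\int_Gu(R\,\cdot)w_j$ exists whenever $\nu_j<\beta$. Suppose that $\mathcal J\subset\mathbb N$, $0<\eta\le1$, and $|\nu_j-\beta|\ge\eta$ for all $j\in\mathcal J$. Then*
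$$
v=\sum_{j\in\mathcal J}\Pi_ju-\sum_{j\in\mathcal J,\ \nu_j<\beta}c_jW_j
$$
*satisfies*
$$
\|v\|_{\beta,r}+\|R\partial_Rv\|_{\beta,r}\le CM/\eta .\tag{3.1}
$$
*If $\mathcal J=\mathbb N$, then also $|v|\le CMR^\beta/\eta$ in $K\cap B_{1/2}$. The constant $C$ depends only on $r$.*

*Proof.* Put $\tau=-\log R$, $\tau_0=-\log2$ and $F=-R^2\Delta u$, extended by zero to $\tau<\tau_0$. Then $e^{\beta\tau}F$ has norm at most $CM$ in $L^r(\mathbb R;L^2(G))$. The Fourier coefficients with respect to $w_j$ satisfy
$$
-u_j''+u_j'+\nu_j(\nu_j+1)u_j=F_j\qquad(\tau>\tau_0).
$$
A fundamental solution is $g_{\nu_j}$, where
$$
g_\nu(\tau)=(2\nu+1)^{-1}\min\{e^{-\nu\tau},e^{(\nu+1)\tau}\}.\tag{3.2}
$$
Set $k_j=g_{\nu_j}$ if $\nu_j>\beta$, and $k_j=g_{\nu_j}-(2\nu_j+1)^{-1}e^{-\nu_j\tau}$ if $\nu_j<\beta$. In both cases
$$
e^{\beta\tau}(|k_j|+|k_j'|)\le Ce^{-|\nu_j-\beta||\tau|}.
$$
Since $u_j$ is bounded, $u_j=k_j*F_j+c_je^{-\nu_j\tau}$ with a constant $c_j$. For $\nu_j<\beta$ this constant is the asserted limit.

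Consider the diagonal operators with entries $e^{\beta\tau}k_j(\tau)$ or $e^{\beta\tau}k_j'(\tau)$, $j\in\mathcal J$. Their norms are at most $Ce^{-\eta|\tau|}$ on $L^2(G)$, and at most $C(1+|\tau|^{-1})e^{-\eta|\tau|/2}$ from $L^2(G)$ to $H_0^1(G)$. By the Gagliardo–Nirenberg inequality on $S^2$, their norms from $L^2(G)$ to $L^r(G)$ are at most
$$
C(1+|\tau|^{-1})^{1-2/r}e^{-\eta|\tau|/2}.
$$
This function has integral at most $C/\eta$. Young's inequality gives (3.1) for the convolution terms.

For $\nu_j>\beta$, evaluation at $\tau_0$ shows that $(c_j2^{\nu_j})_j$ has $\ell^2$ norm at most $CM$. Hence, for $\tau\ge0$, the sum of the corresponding terms $c_jW_j$, $j\in\mathcal J$, and its $\tau$-derivative are bounded in $H^1(G)$ by $CMe^{-(\beta+\eta)\tau}$. This proves (3.1).

Hölder's inequality in place of Young's gives $\|v(R\,\cdot)\|_{L^2(G)}\le CMR^\beta/\eta$ for $R\le1$. If $\mathcal J=\mathbb N$, the zero extension of $|v|$ satisfies $-\Delta|v|\le|\Delta u|\mathbf 1_K$. The local bound for subsolutions [4, Theorem 8.17] on $B_{R/2}(x)$ yields the pointwise estimate. □

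**Lemma 3.2.** *Let $D$ be a wedge of opening $\omega\in(0,2\pi)\setminus\{\pi\}$ whose edge passes through $0$, and let $\rho$ be the distance to the edge. There are $\kappa,C>0$, locally uniform in $\omega$, such that*
$$
|\nabla u|\le C\rho^\kappa\bigl(\|u\|_{L^\infty(D\cap B_4)}+\|\Delta u\|_{L^r(D\cap B_4)}\bigr)\quad\text{in }D\cap B_1
$$
*for every Lipschitz function $u$ on $D\cap B_4$ which vanishes on $\partial D$ and has $\Delta u\in L^r$.*

*Proof.* No exponent of $D$ equals $1$. Choose $\beta=1+\kappa<\nu_*$ below all exponents which exceed $1$. Because $\beta\le\nu_*$, we have $\|\Delta u\|_{\beta-2,r;2}\le C\|\Delta u\|_{L^r}$.

Apply Lemma 3.1 at each point of the edge in $B_2$. The only possible exponent below $\beta$ is $\pi/\omega<1$, and its coefficient vanishes since $u$ is Lipschitz. Thus $|u|\le C\rho^{1+\kappa}(\|u\|_{L^\infty}+\|\Delta u\|_{L^r})$. Odd reflection in the faces and the interior $W^{2,r}$ estimate, on balls of radius comparable to $\rho$, give the assertion. □

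Let $d(x)$ be the distance from $x$ to the vertices of $\Omega=\Omega(\mathbf a)$, and put $U_x=\Omega\cap B_{d(x)/2}(x)$. Rescaling Lemma 3.2 near the edges, and the interior estimate elsewhere, we obtain
$$
|\nabla u(x)|\le C\bigl(d(x)^{-1}\|u\|_{L^\infty(U_x)}+d(x)^{1-3/r}\|\Delta u\|_{L^r(U_x)}\bigr),\qquad u\in X(\Omega),\tag{3.3}
$$
uniformly for $\mathbf a$ near $\mathbf a_0$.

**Lemma 3.3.** *Let $u\in X(\Omega(\mathbf a))$. Let $\beta\in[1,2]$ satisfy $\beta<\nu_3$, $\beta\ne\nu_1,\nu_2$, and $\|\Delta u\|_{\beta-2,r}<\infty$. If $\beta>\nu_1$, then $c_1=0$. If $\beta>\nu_2$ and $\mathbf a\notin\Sigma$, then also $c_2=0$.*

*Proof.* Otherwise let $c_j$ be the first of these coefficients which is nonzero. By Lemma 3.1, $\varepsilon^{-\nu_j}u(\varepsilon\,\cdot)\to c_jW_j$ locally uniformly as $\varepsilon\to0$. By (3.3), $|\nabla u|=O(R^{\nu_j-1})$. Hence $\nabla W_j$ is bounded on $K\cap\{1/2<R<2\}$. This contradicts Lemma 2.3 or Lemma 2.4. □

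**Lemma 3.4.** *There is $C$ such that $\|\nabla u\|_{L^\infty}\le C\|\Delta u\|_{L^r}$ for all $\mathbf a$ near $\mathbf a_0$ and all $u\in X(\Omega(\mathbf a))$.*

*Proof.* Put $f=-\Delta u$, extended by zero. If a half-space $E$ contains the domain, then $|u|$ is bounded by the Green potential of $|f|$ in $E$. This is the Newton potential of an odd extension of $|f|$, and its gradient is bounded because $r>3$. Thus
$$
|u(x)|\le C\|f\|_{L^r}\operatorname{dist}(x,\partial E).\tag{3.4}
$$
The domain lies in the convex wedge with edge $a_1a_2$ whose faces contain $b_\pm$. So (3.4) gives $|u(x)|\le C\|f\|_{L^r}|x-a|$ for each vertex $a\neq0$.

At the origin, fix $\beta$ strictly between $\max\{1,\nu_1(\mathbf a_0)\}$ and $\nu_*$. Lemmas 3.1 and 3.3 give $|u|\le C\|f\|_{L^r}R^\beta$. Altogether $|u|\le C\|f\|_{L^r}\,d$, and (3.3) concludes the proof. □

In what follows, $\mathbf a_k\to\mathbf a_0$, $\Omega_k=\Omega(\mathbf a_k)$ and $G_k=G(\mathbf a_k)$. To compare functions on different domains we extend them by zero. Laplacians are computed before this extension.

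**Lemma 3.5.** *Let $v\in X(\Omega_0)$ vanish near the vertices, and let $\Delta v$ be bounded. Then there are $v_k\in X(\Omega_k)$ with $v_k\to v$ uniformly and $\Delta v_k\to\Delta v$ in $L^r(\mathbb R^3)$. Their supports can be kept in any given neighborhood of the support of $v$.*

*Proof.* The hypotheses are preserved under multiplication by smooth functions, so we may localize. In the interior and near a face, a rigid motion suffices.

Near an edge use coordinates $(y,s)\in\mathbb C\times\mathbb R$ in which $\Omega_0$ is $\{0<\arg y<\omega_0\}$. By mollification in $s$ and a diagonal argument, we may assume that $\partial_s^2v$ is bounded. Then $\Delta_yv$ is bounded as well. Up to a rigid motion tending to the identity, $\Omega_k$ is locally $\{0<\arg y<\omega_k\}$. Put $\vartheta_k=\omega_0/\omega_k\to1$ and $v_k(y,s)=v(y^{\vartheta_k},s)$.

Lemma 3.2 gives $|\nabla v|\le C|y|^\kappa$, so $v_k$ is Lipschitz for large $k$. Moreover,
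$$
\Delta v_k=\vartheta_k^2|y|^{2\vartheta_k-2}(\Delta_yv)(y^{\vartheta_k},s)+(\partial_s^2v)(y^{\vartheta_k},s).
$$
These functions are bounded in $L^{2r}$ for large $k$ and converge in measure to $\Delta v$. Hence they converge in $L^r$. □

**Corollary 3.6.** *There are Lipschitz functions $\tilde w_k\in H_0^1(G_k)$ such that*
$$
\varepsilon_k:=\|\tilde w_k-w_2(\mathbf a_k)\|_{L^r(G_k)}+\|(\Delta_S+\Lambda)\tilde w_k\|_{L^r(G_k)}\to0 .
$$

*Proof.* Apply Lemma 3.5 to $v=\xi(R)R^{\nu_*}w$, where $\xi\in C_c^\infty(1,2)$ and $\int\xi\,dR/R=1$. Keep the supports in $\{1/2<R<3\}$ and set
$$
\tilde w_k=\int_0^\infty R^{-\nu_*}v_k(R\,\cdot)\,\frac{dR}R .
$$
Then $\tilde w_k\to w$ uniformly. Integration by parts gives
$$
(\Delta_S+\Lambda)\tilde w_k=\int_0^\infty R^{2-\nu_*}(\Delta v_k)(R\,\cdot)\,\frac{dR}{R}\ \longrightarrow\ (\Delta_S+\Lambda)w=0\quad\text{in }L^r .
$$
Finally, $w_2(\mathbf a_k)\to w$ in $L^2$, and these eigenfunctions are uniformly bounded by [4, Theorem 8.17] applied to $|W_2|$. □

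## 4. Optimality Conditions

We now choose $\alpha$ so large that the gradient bound is not attained. The restriction on $\alpha$ will be removed by scaling.

**Lemma 4.1.** *There is $\alpha_0$ such that for $\alpha\ge\alpha_0$, $\mathbf a$ near $\mathbf a_0$ and $\|u^d-x_3\|_{L^2}\le1$, we have $|\nabla\bar u|\le\frac12\min\{1,\sqrt\psi\}$. Moreover, $\bar u$ is the unique minimizer of $v\mapsto J(-\Delta v,v)$ over $X(\Omega(\mathbf a))$, and $z=\alpha|\bar q|^{r-2}\bar q$ satisfies*
$$
(z,-\Delta v)=(u^d-\bar u,v)\qquad\forall\,v\in X(\Omega(\mathbf a)).\tag{4.1}
$$

*Proof.* Comparison with $q=0$ gives $\|\bar q\|_{L^r}^r\le r\|u^d\|_{L^2}^2/(2\alpha)$. The gradient estimate follows from Lemma 3.4. Thus $\bar u+sv$ is feasible for each $v\in X$ and small $|s|$. This gives (4.1), and strict convexity gives the minimizing property. □

Fix $\alpha\ge\alpha_0$, and let $(q_0,u_0)$ be the solution on $\Omega_0$ for $u^d=x_3$.

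**Lemma 4.2.** *The control $q_0$ is Hölder continuous. There are $c,C>0$ such that*
$$
\int_Hu_0(R\,\cdot)\,w\,dS\ge cR^{\nu_*}\qquad(0<R<1),\tag{4.2}
$$
$$
|u_0|+d\,|\nabla u_0|\le Cd^{\nu_*}\qquad\text{in }\Omega_0.\tag{4.3}
$$

*Proof.* By uniqueness $u_0$ is odd, and therefore $|u_0|\le|x_3|/2$. Let $\mathcal S$ be the solution operator of the Dirichlet problem for $-\Delta$ on the convex tetrahedron $P$. For $f\in L^r(P)$, the comparison (3.4) and the interior estimate show that $\mathcal Sf$ is Lipschitz. So its odd extension belongs to $X(\Omega_0)$. Testing (4.1) with these functions yields
$$
\alpha|q_0|^{r-2}q_0=\mathcal S(x_3-u_0)\quad\text{in }P .
$$
The right-hand side is Lipschitz, positive in $P$ and zero on $\partial P$. Hence $q_0$ is Hölder continuous on $\overline{\Omega}_0$, and $q_0,u_0>0$ in $P$.

The left-hand side $h(R)$ of (4.2) satisfies $-h''-2h'/R+\Lambda h/R^2\ge0$, $h(0)=0$ and $h(1)>0$. The maximum principle gives $h(R)\ge h(1)R^{\nu_*}$.

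Next apply Lemma 3.1 with $\nu_*<\beta<\min\{2,\nu_3\}$. Since $c_1=0$, we obtain $|u_0|\le CR^{\nu_*}$. Every other vertex $a$ of $P$ lies on an edge with acute angle. If $\ell_1,\ell_2$ are the distances to the planes meeting in that edge, then $-\Delta(\ell_1\ell_2)$ is a positive constant in $P$. Thus $0\le u_0\le C\ell_1\ell_2\le C|x-a|^2$ in $P$. This proves $|u_0|\le Cd^{\nu_*}$. The gradient estimate follows from (3.3), because $1-3/r=\nu_*-1$. □

Let $(q_k,u_k)$ be the solution on $\Omega_k$ for a desired state $u^d_k$ with $\|u^d_k-x_3\|_{L^2(\Omega_k)}\to0$.

**Lemma 4.3.** *The states $u_k$ converge uniformly to $u_0$.*

*Proof.* Write $J_k(v)$ and $J_0(v)$ for the costs of $(-\Delta v,v)$ in the respective problems. By Lemma 4.1, any subsequence has a further subsequence along which $u_k\to u_*$ uniformly and $q_k$ converges weakly in $L^r$. Then $u_*\in X(\Omega_0)$ and $J_0(u_*)\le\liminf J_k(u_k)$. For $v$ and $v_k$ as in Lemma 3.5, we have $J_k(u_k)\le J_k(v_k)\to J_0(v)$. Hence $J_0(u_*)\le J_0(v)$.

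Take $v=\chi_nu_0$ with a logarithmic cutoff $\chi_n$ which vanishes for $d<e^{-2n}$, equals one for $d>e^{-n}$, and satisfies $d|\nabla\chi_n|+d^2|\Delta\chi_n|\le C/n$. Since $(\nu_*-2)r=-3$, estimate (4.3) gives
$$
\|\Delta(\chi_nu_0)-\chi_n\Delta u_0\|_{L^r}^r\le Cn^{-r}\int_{\{e^{-2n}<d<e^{-n}\}}d^{-3}\,dx\le Cn^{1-r}\to0 .
$$
Therefore $J_0(u_*)\le J_0(u_0)$, and $u_*=u_0$ by uniqueness. □

## 5. Regularity

We keep the sequence $(q_k,u_k)$ of Lemma 4.3. The key step is that off $\Sigma$, mere membership of $q_k$ in $L^p$, without any bound on the norms, implies a uniform decay estimate for the states.

**Lemma 5.1.** *Let $p>r$. Suppose that $\mathbf a_k\notin\Sigma$ and $q_k\in L^p(\Omega_k)$ for all $k$. Then there are $\beta>\nu_*$ and $C$ such that $|u_k|\le CR^\beta$ in $B_{1/2}$ for all large $k$.*

*Proof.* By Lemma 2.3 there is $\eta_0\in(0,1)$ such that $|\nu_j(\mathbf a_k)-\nu_*|\ge2\eta_0$ for $j\neq2$ and large $k$. Let $0<\sigma<\min\{\eta_0,\,3(1-r/p)\}$, and put
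$$
\beta=\nu_*+\sigma/r,\qquad \mu=\beta-\sigma=\nu_*-\sigma/r' .
$$
We take $k$ so large that $\beta-\nu_2(\mathbf a_k)\ge\sigma/(2r)$, and omit the index on $q$, $u$, $z$ and $\tilde w$. Constants $C$ are independent of $k$ and $\sigma$. Constants $C_\sigma$ are independent of $k$.

By Hölder's inequality,
$$
N:=1+\Bigl(\int_{\Omega_k\cap B_1}R^{-\sigma}|q|^r\,dx\Bigr)^{1/r}=1+\|q\|_{\beta-2,r}<\infty .
$$
This is the only use of the assumption $q\in L^p$. We have $\|z\|_{-1-\mu,r'}\le CN^{r-1}$, and the norms $\|\cdot\|_{-1-\mu,r'}$ and $\|\cdot\|_{\mu-2,r}$ are dual with respect to $dx$.

*Step 1: The state.* Lemma 3.3 gives $c_1=c_2=0$. Apply Lemma 3.1 with $\mathcal J=\mathbb N\setminus\{2\}$ and with $\mathcal J=\{2\}$, noting that $M\le CN$. It follows that $\|u\|_{\beta,r}$ and $\|R\partial_Ru\|_{\beta,r}$ are finite, and that $y=2R\partial_Ru+(1-\sigma)u$ satisfies
$$
\|y-\Pi_2y\|_{\beta,r}\le CN,\qquad \|\Pi_2y\|_{\beta,r}\le CN/\sigma .\tag{5.1}
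$$

*Step 2: Singular test functions.* Let $v$ be bounded and supported in $B_2$, and suppose that it belongs to $X(\Omega_k)$ after multiplication by any smooth function vanishing near $0$. We claim that (4.1) holds for $v$ provided
$$
\|v\|_{\mu,r}+\|R\partial_Rv\|_{\mu,r}+\|\Delta v\|_{\mu-2,r}<\infty.\tag{5.2}
$$
To see this, cut off $v$ radially at scale $\varepsilon$. The commutator with $\Delta$ is supported in $\{\varepsilon<R<2\varepsilon\}$ and bounded by $CR^{-2}(|v|+|R\partial_Rv|)$. It therefore tends to zero in $\|\cdot\|_{\mu-2,r}$, and we can pass to the limit in (4.1).

Fix a radial cutoff $\chi$ which equals one on $B_1$ and is supported in $B_2$. The function $v=\chi R^{-\sigma}u$ satisfies (5.2), and
$$
-\Delta v=R^{-\sigma}q+\sigma R^{-\sigma-2}y\qquad\text{in }\Omega_k\cap B_1 .
$$
The right-hand side of (4.1) and the integral over $B_2\setminus B_1$ are bounded by $C$. Since $\Pi_2$ is symmetric on each sphere, (5.1) gives
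$$
\begin{aligned}
N^r&\le C+C\sigma\bigl(\|z\|_{-1-\mu,r'}\|y-\Pi_2y\|_{\beta,r}+\|\Pi_2z\|_{-1-\mu,r'}\|\Pi_2y\|_{\beta,r}\bigr)\\
&\le C+C\sigma N^r+CN\|\Pi_2z\|_{-1-\mu,r'}.
\end{aligned}\tag{5.3}
$$

*Step 3: The second mode of $z$.* Put $\tau=-\log R$, and let $\varphi\in C_c^\infty(0,\infty)$ satisfy $\|\varphi\|_{L^r(d\tau)}\le1$. With $g_{\nu_*}$ from (3.2), define $h=g_{\nu_*}*(e^{-\mu\tau}\varphi)$. Because $\nu_*-\mu=\sigma/r'$,
$$
\|e^{\mu\tau}h\|_{L^r(\mathbb R)}+\|e^{\mu\tau}h'\|_{L^r(\mathbb R)}\le C/\sigma,\qquad |h|+|h'|\le C_\sigma e^{-\mu\tau}.
$$
Take $v=\chi h\tilde w$ with $\tilde w$ from Corollary 3.6. Then
$$
-R^2\Delta v=R^\mu\varphi\,\tilde w-h\,(\Delta_S+\Lambda)\tilde w\qquad\text{in }\Omega_k\cap B_1,
$$
so $v$ is admissible by Step 2. The right-hand side of (4.1) and the integral over $B_2\setminus B_1$ are now bounded by $C_\sigma$. Replacing $\tilde w$ by $w_2$ in the first term, we obtain
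$$
\Bigl|\int_{\Omega_k\cap B_1}z\,R^{\mu-2}\varphi\,w_2\,dx\Bigr|\le C_\sigma+C\frac{\varepsilon_k}{\sigma}\|z\|_{-1-\mu,r'}.
$$
The integral equals $\int_0^\infty\varphi\,R^{1+\mu}\bigl(\int_{G_k}z(R\,\cdot)w_2\,dS\bigr)d\tau$. Taking the supremum over $\varphi$ yields
$$
\|\Pi_2z\|_{-1-\mu,r'}\le C_\sigma+C\frac{\varepsilon_k}\sigma N^{r-1}.\tag{5.4}
$$

*Step 4: Absorption.* Together, (5.3) and (5.4) give
$$
N^r\le C_\sigma N+C(\sigma+\varepsilon_k/\sigma)N^r .
$$
First fix $\sigma$ with $C\sigma\le1/4$. For large $k$ we then have $C\varepsilon_k/\sigma\le1/4$. Since $N$ is finite, $N^{r-1}\le2C_\sigma$. The pointwise estimate of Lemma 3.1, with $c_1=c_2=0$, proves the assertion. □

*Proof of Theorem 2.1.* Part (i) was shown in Section 2. Assume first that $\alpha\ge\alpha_0$. Part (ii) is contained in Lemma 4.2, and the gradient bound in (iii) in Lemma 4.1.

Suppose that the rest of (iii) fails for some $p>r$. Then there are $\mathbf a_k\to\mathbf a_0$ outside $\Sigma$ and desired states with $\|u^d_k-x_3\|_{L^2}\to0$, such that $q_k\in L^p(\Omega_k)$. Lemmas 5.1 and 4.3 give $|u_0|\le CR^\beta$ near the origin, with $\beta>\nu_*$. This contradicts (4.2).

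Finally, let $\alpha>0$ be arbitrary. The substitution $u\mapsto\varrho u(\cdot/\varrho)$ preserves the gradient bound and the function $x_3$. It identifies the problem on $\varrho\Omega$ with parameter $\alpha$ and the problem on $\Omega$ with parameter $\alpha\varrho^{-r-2}$. It suffices to replace $\mathbf a_0$ and $\Sigma$ by $\varrho\mathbf a_0$ and $\varrho\Sigma$ with $\varrho$ small. □

**Corollary 5.2.** *Let $r>3$, $\alpha,\psi>0$ and $u^d=x_3$. Each of the following statements holds for all $\mathbf a$ in some nonempty open set. If $r=9$ or $r$ is sufficiently large, the polyhedra $\Omega(\mathbf a)$ can be taken to satisfy (1.2).*

*(a) For given $\gamma\ge0$ and $1\le m<\infty$ with $\gamma-3/m>-3/r$, we have $\bar q\notin W^{\gamma,m}$.*

*(b) For every $t>3$, the inclusion (1.3) fails for all sufficiently small $\varepsilon>0$.*

*(c) For given $\gamma>0$, no sequence of piecewise polynomials $q_h$ of fixed degree on quasi-uniform tetrahedral meshes of size $h=2^{-n}$ satisfies $\|\bar q-q_h\|_{L^r}=O(h^\gamma)$.*

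*Proof.* In (a), the space embeds into $L^p$ for some $p>r$, and Theorem 2.1 applies. For (b), use the theorem with $r<p<3(r-1)/2$.

Suppose that a sequence as in (c) exists. The inverse inequality gives $\|q_h\|_{L^\infty}\le C_1h^{-3/r}$. Where $|\bar q|>2C_1h^{-3/r}$, we therefore have $|\bar q|\le2|\bar q-q_h|$. Hence
$$
\int_{\{|\bar q|>s\}}|\bar q|^r\,dx=O(s^{-\gamma r^2/3})\qquad(s\to\infty),
$$
and $\bar q\in L^p$ for $r<p<r+\gamma r^2/3$. Theorem 2.1 with such a $p$ excludes this. □

**Remark 5.1.** The control $q=0$ is a Slater point. So, when (1.2) holds, part (b) shows that the exclusion of edges cannot be dropped from [11, Corollary 4.5]. In our examples the measure multiplier is zero, and the $H_0^1$ solution $z_0$ of $-\Delta z_0=u^d-\bar u$ is bounded. The whole singularity lies in $z-z_0$, which annihilates $\Delta X(\Omega)$. This is the component singled out in [11, Remark 4.1].

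**Remark 5.2.** Since $\bar q\in L^r$ always holds, $r$ is exactly the best Lebesgue exponent valid on all Lipschitz polyhedra, even for a linear desired state. The neighborhood in Theorem 2.1(iii) depends on $p$. We do not decide whether every fixed polyhedron admits some gain that depends on its geometry.
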